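# Topological Autoencoders++ Revisited: Elementary Proofs of the Loss Bound and of the Planar Death Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives elementary proofs of the two principal mathematical results of *Topological Autoencoders++*, by Clémot, Digne and Tierny. The first states that the TopoAE loss bounds the squared Wasserstein distance between 0-dimensional persistence diagrams, and that a zero loss forces equal persistence pairs. It was derived from cellular Wasserstein stability. We obtain it from a two-sided inequality between sorted lists, with no stability theorem. The second states that, in the plane, the edges killing 1-dimensional Rips classes are the longest edges of the minmax length triangulations of the faces of the relative neighborhood graph. We reverse the original argument and grow the face from the killing edge, which removes the need to turn a 2-chain into a triangulation.

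## I. Introduction

Topological Autoencoders (TopoAE) [2] project a point cloud $X$ to a low-dimensional point cloud $Z$ while penalizing changes of length along the minimum spanning trees of both. Clémot, Digne and Tierny [1] justified this penalty in terms of persistence diagrams. They then extended it to cycles, with the help of a geometric description of Rips persistence in the plane.

All the results of [1] are stated as lemmas. The leading one is the loss bound (Lemma 1 there). The exactness of the planar algorithm rests on the description of the killing edges (Lemmas 3 and 4 there, with the conclusion drawn from them). We reprove both at full strength. Our contributions are as follows.

1. *A proof of the loss bound by sorting (Theorem 1).* The difference between the two sorted lists of death values is squeezed between two vectors, one for each term of the loss.
2. *A direct proof of the planar death rule (Theorem 2).* Starting from a killing edge, we repeatedly attach a triangle of least perimeter. This triangulates a face. The triangulation is optimal because a better one would have killed the class earlier.

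## II. Related work

Earlier work falls into two groups, one for each theorem.

### A. Wasserstein stability

The proof in [1] restricts both filtrations to the union of the two trees and applies the cellular stability theorem of Skraba and Turner [3, Thm. 4.7]. That theorem is proved by interpolating between the filtrations, cutting the interpolation wherever the order of the cells changes, and following the persistence pairs on each piece. An earlier $\ell_p$ stability theorem for death values, due to Skraba, Thoppe and Yogeshwaran [4], could serve the same purpose.

Our proof neither interpolates nor follows pairs. It combines two classical facts, both reproved below: Gale's optimality of greedy bases [5] and the rearrangement inequality [6, Ch. X].

### B. Rips persistence in the plane

Koyama, Mémoli, Robins and Turner [7] identified the birth edges and introduced the connected components of a lens (see also [8]). Lemma 2 below is essentially theirs. Edelsbrunner and Tan [9] studied minmax length triangulations through half-lenses. The idea of expanding one edge recursively into a triangulation of its face is theirs, and Lemmas 4 and 6 are a version of it.

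The argument of [1] goes from faces to killing edges. A case analysis first excludes the edges that cross the relative neighborhood graph. It is then asserted, without a construction, that a Rips 2-chain bounded by a face yields a triangulation of that face with no longer edge. A count based on [7] concludes. We keep the count and the use of inequality (1) below. By going from killing edges to faces, we need only the trivial converse of that assertion: a triangulation is a 2-chain. No result of [1], [7] or [9] is assumed.

## III. Background

This section fixes the notation and lists the standard facts that we use.

### A. Geometric structures

In this subsection and in Sec. V, $X\subset\mathbb R^2$ is finite and, as in [1], its pairwise distances are distinct. An *edge* is a segment joining two points of $X$. Two edges *cross* if they meet in a single point, interior to both. The *lens* of $ab$ is
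$$\operatorname{Lens}(ab)=\{c\in X:\ |ac|<|ab|\text{ and }|bc|<|ab|\}.$$
We regard it as a graph, in which $c$ and $d$ are *adjacent* if $|cd|<|ab|$.

The relative neighborhood graph $\mathsf{RNG}$ consists of the edges with an empty lens. It is a plane graph containing the minimum spanning tree $\mathsf{MST}$ [10]. Since it is connected, its bounded open faces, the *RNG-polygons*, are simply connected. By Euler's formula there are $|\mathsf{RNG}\setminus\mathsf{MST}|$ of them. Their boundaries need not be simple curves.

A *diagonal* of an RNG-polygon $\Pi$ is an edge whose interior lies in $\Pi$. A *triangulation* of $\Pi$ cuts it along non-crossing diagonals into triangles whose sides are these diagonals or RNG edges. It is *minmax length* (MML) if its longest edge is as short as possible. Let $\partial\Pi$ be the sum of the RNG edges having $\Pi$ on exactly one side. Modulo 2, every triangulation of $\Pi$ has boundary $\partial\Pi$.

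We need two facts about four points. First, the triangle inequality at a common point gives
$$uv\text{ meets }pq\quad\Longrightarrow\quad |up|+|vq|\le|uv|+|pq|.\tag{1}$$
Second, let $c$ and $y$ lie on the same closed side of the line $ab$. Comparing the angles of the closed triangles $abc$ and $aby$ at $a$ and at $b$ gives
$$y\in abc,\quad\text{or }c\in aby,\quad\text{or }ay\text{ meets }bc,\quad\text{or }ac\text{ meets }by.\tag{2}$$

If moreover $c,y\in\operatorname{Lens}(ab)$, then they are adjacent. In the first two cases they lie in a triangle whose diameter is attained only by $ab$. In the last two, (1) gives $|ab|+|cy|<2|ab|$. Hence *a lens has at most two components, and if it has two, they lie strictly on opposite sides of the line $ab$.*

We also use the fact that a proper local homeomorphism between locally compact Hausdorff spaces is a covering map [11, §4].

### B. Persistent homology

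The complex $\operatorname{Rips}_r(X)$ consists of the subsets of $X$ of diameter at most $r$. Homology is taken modulo 2.

The diagram $\mathcal D^0(X)$ has a point $(0,r)$ for each connected component lost at the *death value* $r$, and one point $(0,\infty)$. The squared Wasserstein distance $\mathcal W_2^2$ is the least sum of squared distances over the matchings of two diagrams. Points may be matched to the diagonal, and the two points $(0,\infty)$ are matched at no cost.

For an edge $e$, let $K_e=\operatorname{Rips}_{|e|}(X)$ and let $K_e^-$ be its subcomplex of simplices of diameter less than $|e|$. We call $e$ a *killing edge* if it kills a 1-dimensional class of positive persistence, that is, if the map
$$\iota_e:H_1(K_e^-)\to H_1(K_e)$$
has a nonzero kernel.

### C. Topological Autoencoders

Let $X$ and $Z$ be point clouds in any dimensions, both indexed by $\{1,\dots,n\}$. A pair of indices $e$ has length $x(e)$ in $X$ and $z(e)$ in $Z$. Let $S$ and $T$ be minimum spanning trees for $x$ and $z$ respectively, chosen arbitrarily in case of ties. The TopoAE loss is
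$$\mathcal L=\sum_{e\in S}\bigl(x(e)-z(e)\bigr)^2+\sum_{e\in T}\bigl(x(e)-z(e)\bigr)^2 .$$

## IV. Topological Autoencoder analysis

This section proves the loss bound. For a spanning tree $U$, let $x[U]\in\mathbb R^{n-1}$ list the $x$-lengths of its edges in nondecreasing order, and define $z[U]$ likewise. Vectors are compared coordinatewise.

**Lemma 1** (classical). *The vector $x[S]$ lists the death values of $\mathcal D^0(X)$, and $x[S]\le x[U]$ for every spanning tree $U$.*

*Proof.* Let $\operatorname{Rips}_r(X)$ have $k$ components, so that exactly $n-k$ death values are at most $r$. The edges of $U$ of length at most $r$ form a forest in this complex, so there are at most $n-k$ of them. For $U=S$ there are exactly $n-k$. Otherwise an edge of length at most $r$ would join two trees of the forest, and it could replace a longer edge of $S$. Both claims follow, since $r$ is arbitrary. ∎

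**Theorem 1** ([1, Lemma 1]). *For all point clouds $X$ and $Z$ of the same size,*
$$\mathcal W_2\bigl(\mathcal D^0(X),\mathcal D^0(Z)\bigr)^2\le\mathcal L .$$
*If $\mathcal L=0$, the two diagrams are equal. If in addition the pairwise distances in each cloud are distinct, then $S=T$ and the 0-dimensional persistence pairs coincide.*

*Proof.* Lemma 1 gives $z[T]\le z[S]$ and $x[S]\le x[T]$. Therefore
$$x[S]-z[S]\ \le\ x[S]-z[T]\ \le\ x[T]-z[T].\tag{3}$$
A number between $s$ and $t$ has square at most $s^2+t^2$. Matching the death values in sorted order thus gives
$$\mathcal W_2^2\le\|x[S]-z[T]\|^2\le\|x[S]-z[S]\|^2+\|x[T]-z[T]\|^2\le\mathcal L .$$
The last step holds because sorting two lists does not increase their distance: if $u\le u'$ and $v\le v'$, replacing the pairs $(u,v'),(u',v)$ by $(u,v),(u',v')$ lowers the sum of squared differences by $2(u'-u)(v'-v)\ge0$.

If $\mathcal L=0$, the same chain gives $z[S]=x[S]=z[T]$, so the diagrams are equal. When distances are distinct, an edge is determined by its $z$-length, so $S=T$. The same edges then merge the same components at the same values. ∎

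*Remark.* The exchange above works for any convex function of the differences. For every $p\ge1$, (3) therefore gives the sharper bound
$$\mathcal W_p^p\le\sum_{e\in S}\bigl(z(e)-x(e)\bigr)_+^p+\sum_{e\in T}\bigl(x(e)-z(e)\bigr)_+^p ,$$
where $t_+=\max(t,0)$ and $\mathcal W_p$ is defined with $p$-th powers. Only the stretched edges of $S$ and the shortened edges of $T$ contribute.

## V. Rips persistence in the plane

We first count the killing edges and show that their lenses are disconnected. We then expand each edge with a disconnected lens into a triangulated RNG-polygon.

### A. Counting the killing edges

For $c,d\in\operatorname{Lens}(ab)$, let $\gamma_{cd}$ be the cycle $ac+cb+bd+da$.

**Lemma 2.** *If $e=ab$ is a killing edge, its lens has two components, and $\ker\iota_e$ is spanned by $[\gamma_{cd}]$ for any $c,d$ in different components. There are as many killing edges as RNG-polygons.*

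*Proof.* Up to dimension 2, $K_e$ is obtained from $K_e^-$ by adding $e$ and the triangles $abc$ with $c\in\operatorname{Lens}(e)$. If the lens is empty, $\iota_e$ is injective, and $\dim H_1$ increases, by one, exactly when $e\notin\mathsf{MST}$.

Otherwise, fix $c$ in the lens. Adding $e$ together with $abc$ does not change the homology. Each further triangle $abd$ imposes the relation $[\gamma_{cd}]=0$. If $d$ and $y$ are adjacent, then $\gamma_{cd}+\gamma_{cy}=\partial(ady+bdy)$ in $K_e^-$. So $[\gamma_{cd}]$ depends only on the component of $d$, and it vanishes on the component of $c$. This proves the first claim and shows that $\iota_e$ is onto.

Thus $\dim H_1$ rises by one at each edge of $\mathsf{RNG}\setminus\mathsf{MST}$, drops by one at each killing edge, and is otherwise constant. It starts and ends at zero, which gives the count. ∎

### B. Geometrical results

Given an RNG edge $pq$ and a point $v\in X\setminus\{p,q\}$, write $\hat v$ for the endpoint of $pq$ nearer to $v$. The other endpoint is at distance more than $|pq|$ from $v$, because $v\notin\operatorname{Lens}(pq)$.

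**Lemma 3.** *If an edge $uv$ with $v\notin\{p,q\}$ meets the RNG edge $pq$, then $|u\hat v|<|uv|$. If also $u\notin\{p,q\}$, then $\hat v\in\operatorname{Lens}(uv)$.*

*Proof.* Say $\hat v=p$. Then $|vq|>|pq|$, and (1) gives $|up|<|uv|$. For the second claim, exchange $u$ and $v$ to get $|v\hat v|\le|v\hat u|<|uv|$. ∎

A *wing* of $ab$ is a component of $\operatorname{Lens}(ab)$ that lies strictly on one side of the line $ab$. An *apex* of a wing is a point $c$ of it that minimizes $|ac|+|cb|$.

**Lemma 4.** *Let $c$ be an apex of a wing of $ab$.*

*(i) The closed triangle $abc$ contains no point of $X$ besides its vertices.*

*(ii) The line $ac$ strictly separates $\operatorname{Lens}(ac)$ from $b$, and the line $bc$ strictly separates $\operatorname{Lens}(bc)$ from $a$.*

*(iii) Every RNG edge that meets the interior of $abc$ crosses $ab$.*

*Proof.* (i) Another point $y$ of the triangle would be in $\operatorname{Lens}(ab)$ and adjacent to $c$, with $|ay|+|yb|<|ac|+|cb|$.

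(ii) By symmetry, it suffices to exclude a point $y\in\operatorname{Lens}(ac)$ on the same closed side of the line $ac$ as $b$. Note that $|ay|,|cy|<|ac|<|ab|$. We have $y\notin abc$ by (i), and $b\notin acy$ because that triangle has diameter $|ac|$. By (2), applied to the line $ac$, two cases remain.

- If $ay$ meets $cb$, then (1) gives $|ac|+|yb|\le|ay|+|cb|$, so $|yb|<|cb|$. Then $y$ is in the wing and is closer than $c$ to both $a$ and $b$, which is impossible.
- If $cy$ meets $ab$, then (1) gives $|ac|+|yb|\le|cy|+|ab|$, so $|yb|<|ab|$. Then $y$ is in the wing, so $cy$ cannot meet $ab$.

(iii) Suppose that the RNG edge $pq$ meets the interior without crossing $ab$. By (i), it passes through the triangle, meeting both $ac$ and $bc$ and avoiding $c$. By Lemma 3, $\hat c$ is closer than $c$ to both $a$ and $b$. Since $pq\ne ab$, we may assume $a\notin\{p,q\}$, and Lemma 3 also gives $|c\hat c|<|ac|<|ab|$. So $\hat c$ is in the wing, contradicting the choice of $c$. ∎

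**Lemma 5.** *An edge $ab$ whose lens has two components crosses no RNG edge.*

*Proof.* Suppose that it crosses the RNG edge $pq$. By Lemma 3, $\hat a,\hat b\in\operatorname{Lens}(ab)$. They lie in one component, since either $\hat a=\hat b$ or $|\hat a\hat b|=|pq|<|a\hat b|<|ab|$.

Let $c$ be an apex of the other component. The edge $pq$ enters the triangle $abc$, so by Lemma 4(i) it meets $ac$ or $bc$, say $ac$. Lemma 3 gives $|c\hat a|<|ca|<|ab|$. Hence $c$ is in the component of $\hat a$, a contradiction. ∎

**Lemma 6.** *Let $\operatorname{Lens}(ab)$ have two components, with apexes $c$ and $d$. Then some RNG-polygon has a triangulation that contains $abc$ and $abd$ and whose longest edge is $ab$.*

*Proof.* Glue $abc$ and $abd$ along $ab$. Whenever an unglued side $uv$ is not an RNG edge, its lens is nonempty. By Lemma 4(ii), this lens is a single wing, on the side opposite to the existing triangle. Glue a new triangle $uvw$ along $uv$, where $w$ is an apex of this wing. The two new sides are shorter than $uv$, so the process stops.

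We obtain an abstract triangulated closed disk $D$ with no interior vertex, and a map $f:D\to\mathbb R^2$ sending each triangle to its position in the plane. The longest edge of $D$ is $ab$, and $f(\partial D)\subset\mathsf{RNG}$.

No RNG edge meets the interior of one of the triangles. By Lemma 4(iii), it would cross the side along which that triangle was glued, and so enter the previous triangle. Repeating this, it would cross $ab$, contrary to Lemma 5. The glued sides are not RNG edges, and their interiors contain no point of $X$, so these interiors avoid the RNG too. Hence $f$ maps the interior of $D$ into a single face $\Pi$.

The map $f:\operatorname{int}D\to\Pi$ is a local homeomorphism, because glued triangles lie on opposite sides of their common edge. It is proper, because $D$ is compact and $f(\partial D)$ misses $\Pi$. So it is a covering, and in particular it is onto. Then $\Pi$ is bounded, hence simply connected, and the covering is a homeomorphism. The triangles therefore triangulate $\Pi$. ∎

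### C. The death rule

**Theorem 2** ([1, Lemmas 3 and 4]). *Let $X\subset\mathbb R^2$ be finite, with distinct pairwise distances. For each RNG-polygon $\Pi$, the longest edge $e(\Pi)$ of any MML triangulation of $\Pi$ kills a class of positive persistence represented by $\partial\Pi$. The map $\Pi\mapsto e(\Pi)$ is a bijection onto the killing edges. No killing edge crosses an RNG edge.*

*Proof.* Let $e=ab$ be a killing edge. By Lemma 2 its lens has two components, so by Lemma 5 it crosses no RNG edge. Take the polygon $\Pi$ and the triangulation given by Lemma 6. The triangles other than $abc$ and $abd$ belong to $K_e^-$, and their sum has boundary $\partial\Pi+\gamma_{cd}$. Thus $[\partial\Pi]=[\gamma_{cd}]$ is the nonzero class of $H_1(K_e^-)$ that $e$ kills.

A triangulation of $\Pi$ with all edges shorter than $e$ would make $\partial\Pi$ a boundary in $K_e^-$. So there is none, and $e=e(\Pi)$.

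It follows that distinct killing edges give distinct polygons. By the count in Lemma 2, every polygon is obtained. ∎

*Remark.* By Lemma 6 and Theorem 2, $e(\Pi)$ is simply the shortest diagonal of $\Pi$ whose lens has two components.

### D. Limitations

Theorem 2 keeps the general position hypothesis of [1], under which each death value determines one edge. We have not revisited the two auxiliary lemmas of [1]. These identify the 0-dimensional cascade loss with $\mathcal L$, and narrow the search for $e(\Pi)$ by a Delaunay estimate. Neither is needed for the theorems above.

## VI. Conclusion

The guarantee for the TopoAE loss reduces to inequality (3) between sorted lists. The planar death rule reduces to one greedy construction, whose optimality follows from the definition of a killing edge. The first argument is specific to dimension 0, where all births coincide and a diagram is a list of numbers. It does not answer the question, raised in [1], of whether the cascade distortion loss controls the Wasserstein distance in dimension 1.
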